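# Near-Optimal Bounds on the Lifetime Risk in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for continual learning usually bound the risk of each predictor on each past task. They allow the errors to move from one predictor to the next, so that many test examples are forgotten at some point. We study the *lifetime risk* of a task: the probability that a test example from this task is ever misclassified once the task has been learned. For $T$ realizable tasks with $n$ examples each and a class of VC dimension $d$, a union bound gives $dT/n$, and a retrained SVM does suffer this linear growth in $T$. We give a learner whose expected lifetime risk is $O(d\log^4(nT)/n)$ on every task. A second learner achieves $O(d^2\log^2(nt)/n)$ on task $t$ even when infinitely many tasks follow. Both apply to every VC class and need no task identity at test time. We also show that the usual rate $d/n$ is out of reach: for linear classifiers, every learner loses a factor of order $\log(n/d)/\log\log(n/d)$.

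## 1 INTRODUCTION

A continual learner produces a sequence of predictors, and each of them may be deployed. Forgetting is commonly measured by the loss of accuracy on an old task. This measure does not see *which* examples are misclassified. A model can keep 99% accuracy through a hundred updates while failing on every user once.

Continual Pick-to-Learn (CoP2L; Comeau et al., 2025) suggests a stronger guarantee. It certifies the risk on task $t$ from the number of examples ever picked from that task, and charges nothing for the examples of other tasks. Its reconstruction function recomputes all the intermediate predictors $\theta_1,\dots,\theta_T$. The argument behind its certificate therefore also applies to the loss $\max_{t\le s\le T}\ell(\theta_s,x,y)$. For the zero-one loss, the expectation of this maximum is the probability that a test example from task $t$ is misclassified at least once from task $t$ onward. We call it the *lifetime risk*.

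Nothing guarantees that such a certificate stays small, because each new task may trigger new picks from task $t$. This raises a question about learning itself: **must the lifetime risk of a task grow in proportion to the number of tasks that follow it?** Storing all the data does not settle the question. A new task can force the learner to change its predictions, and each change may break unseen examples of an old task.

We show that the answer is no for every VC class. Our contributions are the following.

(1) We give a deterministic learner whose expected lifetime risk on task $t$ is $O(d^2\log^2(nt)/n)$, whatever the number of later tasks (Theorem 3.1).

(2) We give a randomized learner whose expected lifetime risk is $O(d\log^4(nT)/n)$ on each of $T$ tasks (Theorem 3.2). Up to logarithmic factors, keeping an example correct at all times costs no more data per task than classifying it once.

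(3) We prove that an SVM retrained on all the data has lifetime risk $\Omega(\min\{1,T/n\})$ in the plane (Proposition 4.1). We also prove that no learner attains $O(d/n)$ for linear classifiers (Theorem 4.2).

### 1.1 Related Work

**Forgetting of individual examples.** Toneva et al. (2019) introduced forgetting events for training examples, and Yan et al. (2021) studied negative flips between model versions. Both works are empirical. Su and Zhang (2026) bound the probability that a given fact is lost during a fine-tuning run, using a first-order model of the dynamics. Usama and Qadir (2026) certify successive updates and add up the certificates, which gives linear growth in $T$.

**Continual learning generalization bounds.** We use the realizable model of Chen et al. (2022), who show that even the final predictor can require memory for $\Omega(Td/\varepsilon)$ examples to have risk $\varepsilon$ on every task. Their results, like the bounds stated by Comeau et al. (2025), concern one predictor. The one-inclusion graph algorithm (Haussler et al., 1994) retains its expected risk $d/(n+1)$ when independent, correctly labeled data are added (Larsen et al., 2026). Retraining it after each task thus gives expected lifetime risk at most $dT/(n+1)$. We know of no better bound for general VC classes.

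**Clean-label attacks.** The closest work is that of Blum et al. (2021). They bound the mass of test points on which *some* set of added, correctly labeled examples causes an error. This mass dominates the lifetime risk. They show that it can be made small for special classes, such as intersection-closed classes and those with finite star number (see also Hanneke, 2016). They also show that this is impossible already for linear classifiers in the plane. Our results show that the obstruction disappears when the added sets form one growing sequence, chosen independently of the task's examples.

**Origins of the method.** We combine classifiers that may abstain (Rivest and Sloan, 1988). Abstaining unless one label dominates a potential is a device used against adversarial injections (Goel et al., 2023; Blanchard et al., 2026), in a model where each point is predicted only once. We also borrow exponential weights and halving (Littlestone and Warmuth, 1994), dyadic blocks (Bentley and Saxe, 1980), and the idea of picking examples that are not yet handled (Paccagnan et al., 2023). The new ingredient is a potential that sums over the labelings of old data but maximizes over those of new data.

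## 2 BACKGROUND

**Continual learning.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, and let $c\in\mathcal H$ be an unknown target. An example $z=(x,y)$ is *clean* if $y=c(x)$, and we write $\bar z=(x,1-y)$. The tasks $\mathcal D_1,\mathcal D_2,\dots$ are arbitrary distributions on clean examples, fixed in advance. Tasks drawn from a meta-distribution are covered by conditioning on the draw.

The training sets $S_t\sim\mathcal D_t^n$ are independent, with $n\ge2$, and $S_{1:s}$ denotes the concatenation of the first $s$ of them. After task $s$, the learner outputs $h_s:\mathcal X\to\{0,1\}$, using $S_{1:s}$ and its own randomness. It need not choose $h_s$ in $\mathcal H$. We make the usual measurability assumptions.

**Lifetime risk.** For $t\le T\le\infty$, define
$$
\mathcal L_{t:T}=\Pr_{(x,y)\sim\mathcal D_t}\big(h_s(x)\ne y\text{ for some integer }s\text{ with }t\le s\le T\big).
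$$
This quantity bounds both the risk on task $t$ when it is learned and the total mass forgotten afterwards. Expectations of $\mathcal L_{t:T}$ are over the training sets and the learner's randomness.

**Two standard tools.** By the Sauer–Shelah lemma (Sauer, 1972), $\mathcal H$ induces at most $(N+1)^d$ labelings on $N$ inputs. We also use the *leave-one-out principle*. Suppose that $k$ items are i.i.d. and independent of all other data. If a rule treats them symmetrically and marks at most $b$ of them, then a given item is marked with probability at most $b/k$.

Datasets are lists, and their entries are counted with multiplicity. We write $C+z$ for appending an entry and $C-z$ for deleting one.

## 3 GUARDED CONTINUAL LEARNING

Our learners protect old predictions with abstaining classifiers, which we call *guards*. A guard must keep supporting the right label on most of an old task at all times. It must also rarely support the wrong label on a new task.

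**Guards.** A guard is specified by three lists of examples: the *anchors* $A$, the *picks* $P$ and the *context* $C$. The labels of the anchors are ignored. Let $e_C(f)$ be the number of errors of $f$ on $C$, and define
$$
\Phi(A,P,C)=\sum_{u\in\{0,1\}^{|A|}}\max\big\{2^{-e_C(f)}:\ f\in\mathcal H,\ f|_A=u,\ e_P(f)=0\big\},
$$
where an empty maximum is $0$. The guard $G(A,P,C)$ *covers* an example $z$ if
$$
\Phi(A,P+z,C)>4\,\Phi(A,P+\bar z,C).
$$
It *contradicts* $z$ if it covers $\bar z$. It cannot do both.

Two features of $\Phi$ matter. First, later tasks enter only through the context, so they can only decrease $\Phi$. The potential can therefore halve at most $d\log_2(|A|+1)$ times, however many tasks arrive. Second, errors on the context are penalized rather than forbidden. As a result, few context examples can individually have a large effect on $\Phi$ (Lemma A.1).

> **Algorithm 1: Guarded update**
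>
> Start from $h_0\equiv0$. After task $s$, given a set of *active* guards, define $h_s(x)$ as follows.
>
> 1. Let $Y$ be the set of labels $y$ such that some active guard covers $(x,y)$.
> 2. If $Y=\{y\}$, set $h_s(x)=y$. Otherwise, set $h_s(x)=h_{s-1}(x)$.

**Infinitely many tasks.** The first learner keeps one guard for each prefix of the task sequence.

**Theorem 3.1.** *Run Algorithm 1 with the guards $G(S_{1:r},\emptyset,S_{1:s})$, $r=1,\dots,s$, active after task $s$. For every $t\ge1$, with $\Lambda=d\log_2(nt+2)$,*
$$
\mathbb E\,\mathcal L_{t:\infty}\le\frac{25\,\Lambda(\Lambda+1)}{n+1}.
$$

The proof is in Appendix B. About the later datasets, it uses only that they are clean and independent of $S_t$.

**Linear dependence on the dimension.** Theorem 3.1 pays $O(\Lambda)$ examples for each of $\Lambda$ halvings. The second learner avoids this product by picking examples. Picking an anchor that the guard does not cover reduces the potential by a constant factor.

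Let $J=\lceil\log_2(nT)\rceil$ and $m=\lfloor n/(2J)\rfloor$. Cut $2J$ disjoint pieces $A_t^1,C_t^1,\dots,A_t^J,C_t^J$ of size $m$ from each $S_t$, at fixed positions. A *block* is a set of tasks of the form $\{a2^i+1,\dots,(a+1)2^i\}\subseteq\{1,\dots,T\}$. Each block builds $J$ stages of guards, and each stage concentrates on what the earlier stages leave uncovered. Picks occur in a simulated continuous time, in which task $s$ occupies the interval $(s-1,s]$.

> **Algorithm 2: Guards of a block $I$ with last task $e$**
>
> For $e\le s\le T$, let $Q_s^0=\mathcal X\times\{0,1\}$. For $j=1,\dots,J$:
>
> 1. Let $A^j$ be the concatenation of the pieces $A_t^j$, $t\in I$.
> 2. Give each entry of $A^j$ an independent Poisson clock of rate $q_j=2^{j-J}$ on $(e-1,T]$.
> 3. Pick an entry at the first ring $\tau$ of its clock at which it belongs to $Q^{j-1}_{\lceil\tau\rceil}$. Let $P^j(\tau)$ list the entries picked strictly before $\tau$.
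> 4. Let $G^j(\tau)=G\big(A^j,P^j(\tau),C^j_{1:\lceil\tau\rceil}\big)$.
> 5. Draw an independent uniform $U_j\in(0,1)$. The stage-$j$ guard after task $s$ is $G^j(s-1+U_j)$.
> 6. Let $Q_s^j$ consist of the examples in $Q_s^{j-1}$ that this guard does not cover.

The guards used after task $s$ depend only on $S_{1:s}$ and on internal randomness, so the construction runs online.

**Theorem 3.2.** *Run Algorithm 1, where the guards active after task $s$ are the $J$ guards of each maximal block contained in $\{1,\dots,s\}$. For every $t\le T$,*
$$
\mathbb E\,\mathcal L_{t:T}\le\frac{20\,d\,\lceil\log_2(nT)\rceil^3\log_2(nT+1)}{n}.
$$

**Corollary 3.3.** *For $\varepsilon,\delta\in(0,1/2)$, there is a learner that uses*
$$
O\Big(\frac d\varepsilon\,\log^4\frac{dT}{\varepsilon}\,\log\frac T\delta\Big)
$$
*examples per task and, with probability at least $1-\delta$, satisfies $\mathcal L_{t:T}\le\varepsilon$ for all $t\le T$ simultaneously.*

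Both proofs are in Appendix C.

## 4 LOWER BOUNDS

### 4.1 Retraining on all the data

Joint retraining is usually regarded as the ideal that continual learning should approach. It does not control the lifetime risk.

**Proposition 4.1.** *Let $n\ge5$ and $T\ge2$. Let $h_s$ be the hard-margin SVM, with offset, trained on $S_{1:s}$ whenever both labels occur. There are tasks in $\mathbb R^2$, realized by one halfplane, for which*
$$
\mathbb E\,\mathcal L_{1:T}\ge\frac18\min\Big\{1,\frac{T-1}{n}\Big\}.
$$

On the same tasks, Theorem 3.1 gives $O(\log^2 n/n)$ for every $T$.

### 4.2 Arbitrary learners

**Theorem 4.2.** *Let $\mathcal H=\{x\mapsto\mathbf 1[\langle w,x\rangle>0]:w\in\mathbb R^d\}$ with $d\ge4$, and let $g=\lfloor d/4\rfloor$. Let the integer $k$ satisfy $1\le k\le T-1$ and $g(k+1)^k\le2n$. For every learner, there are realizable tasks such that*
$$
\max_{t\le T}\ \mathbb E\,\mathcal L_{t:T}\ge\frac{gk}{16\,n}.
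$$

For $T\ge2$ and large $n/d$, this is a lower bound of order
$$
\frac dn\,\min\Big\{T,\ \frac{\log(n/d)}{\log\log(n/d)}\Big\}.
$$
The union bound is therefore tight, up to a constant, for the first $\log(n/d)/\log\log(n/d)$ tasks. Theorem 3.2 shows that the growth afterwards is at most polylogarithmic. The proofs for this section are in Appendix D.

## 5 CONCLUSION

In every VC class, a continual learner can keep most test examples of each task correct through all later updates, at nearly the sample cost of ordinary learning. Joint retraining need not do so, and some logarithmic overhead is necessary.

These results are statistical. Our learners store all the data, and a direct implementation enumerates $(nT)^{O(d)}$ labelings. We assumed binary labels, a common target, and tasks that do not react to the learner. We leave open the exact logarithmic factors and a bound that is both linear in $d$ and free of $T$. We also do not know whether a sample compression scheme such as CoP2L can reach these rates, since our guards use the anchors and the context as well as the picks.

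## References

- J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.
- M. Blanchard, E. Edelman, S. Goel, S. Narayanan, and J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
- A. Blum, S. Hanneke, J. Qian, and H. Shao. Robust learning under clean-label attack. *COLT*, 2021.
- X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.
- J. Comeau, M. Bazinet, P. Germain, and C. Subakan. Sample compression for self-certified continual learning. arXiv:2503.10503, 2025.
- S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
- S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 2016.
- D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
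- K. G. Larsen, C. Pabbaraju, and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.
- N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- D. Paccagnan, M. C. Campi, and S. Garatti. The Pick-to-Learn algorithm: Empowering compression for tight generalization bounds and improved post-training performance. *NeurIPS*, 2023.
- R. L. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.
- N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.
- J. Su and W. Zhang. When can first-order models of fine-tuning bound forgetting? arXiv:2609.32818, 2026.
- M. Toneva, A. Sordoni, R. Tachet des Combes, A. Trischler, Y. Bengio, and G. J. Gordon. An empirical study of example forgetting during deep neural network learning. *ICLR*, 2019.
- M. Usama and M. S. Qadir. Where did the update go? Certifying declared change envelopes for model updates. arXiv:2611.04192, 2026.
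- S. Yan et al. Positive-congruent training: Towards regression-free model updates. *CVPR*, 2021.

## Appendix A: Properties of Guards

The following facts are immediate from the definition of $\Phi$ and the Sauer–Shelah lemma.

- **(F1)** Extending $A$ cannot decrease $\Phi$. Extending $P$ or $C$ cannot increase it.
- **(F2)** If $P$ and $C$ are clean, then $1\le\Phi(A,P,C)\le(|A|+1)^d$.
- **(F3)** We have $\Phi(A+z,P,C)=\Phi(A,P+z,C)+\Phi(A,P+\bar z,C)$. If $z$ or $\bar z$ is among the picks, adding $z$ to the anchors does not change $\Phi$.
- **(F4)** We have $\Phi(A,P+z,C+z)=\Phi(A,P+z,C)$ and $\Phi(A,P+\bar z,C+z)=\frac12\Phi(A,P+\bar z,C)$.

In the next three lemmas, $P$ and all contexts are clean, and $\Lambda\ge d\log_2(|A|+1)$ for every anchor list $A$ involved.

**Lemma A.1 (total influence).**
$$
\sum_{z\in C}\big[\Phi(A,P,C)-\Phi(A,P+z,C)\big]\le\Lambda\,\Phi(A,P,C).
$$

*Proof.* Write $\Phi=\Phi(A,P,C)=\sum_u w(u)$, keeping only the nonzero terms. There are at most $2^\Lambda$ of them. Let $f_u$ attain the maximum that defines $w(u)$. If $f_u$ is correct on $z$, then the term $w(u)$ is unchanged when $z$ is added to the picks. The left-hand side is therefore at most
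$$
\sum_u w(u)\,e_C(f_u)=\sum_u w(u)\log_2\frac1{w(u)}\le\Phi\sum_u\frac{w(u)}\Phi\log_2\frac\Phi{w(u)}\le\Lambda\Phi .
$$
The first inequality uses $\Phi\ge1$. The second bounds the entropy of a distribution on at most $2^\Lambda$ points. ∎

**Lemma A.2 (few contradictions).**

*(a) At most $2\Lambda$ entries $z$ of $C$ are contradicted by $G(A,P,C-z)$.*

*(b) If $A_1\subseteq\dots\subseteq A_k$, then at most $7\Lambda(\Lambda+1)$ entries $z$ of $C$ are contradicted by $G(A_r,P,C-z)$ for some $r$.*

*Proof.* If $G(A,P,C-z)$ contradicts $z$, then (F4) and (F1) give
$$
4\,\Phi(A,P+z,C)<2\,\Phi(A,P+\bar z,C)\le2\,\Phi(A,P,C).
$$
Hence $\Phi(A,P+z,C)<\frac12\Phi(A,P,C)$. All terms in Lemma A.1 are nonnegative, so (a) follows.

For (b), group the indices $r$ by the value of $\lfloor2\log_2\Phi(A_r,P,C)\rfloor$. There are at most $2\Lambda+1$ groups. Suppose that $z$ is contradicted at index $r$, and let $r_0$ be the first index of the same group. Then
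$$
\Phi(A_{r_0},P+z,C)\le\Phi(A_r,P+z,C)<\tfrac12\Phi(A_r,P,C)\le2^{-1/2}\,\Phi(A_{r_0},P,C).
$$
By Lemma A.1 applied to $A_{r_0}$, each group accounts for at most $\Lambda/(1-2^{-1/2})\le3.5\Lambda$ entries. ∎

**Lemma A.3 (lasting coverage).** *Let $A\subseteq C_1\subseteq C_2\subseteq\cdots$ be a finite or infinite chain of clean lists. At most $18\Lambda(\Lambda+1)$ entries $z$ of $A$ have the property that $G(A-z,\emptyset,C_s-z)$ fails to cover $z$ for some $s$.*

*Proof.* Put $\Phi_s=\Phi(A,\emptyset,C_s)$ and $b_s(z)=\Phi(A,\{\bar z\},C_s)$. Both are nonincreasing in $s$. For $z\in A$, (F3) gives $\Phi(A,\{z\},C_s)=\Phi_s-b_s(z)$. Lemma A.1 then yields
$$
\sum_{z\in A}b_s(z)\le\Lambda\Phi_s. \tag{1}
$$

By (F3) and (F4), the guard $G(A-z,\emptyset,C_s-z)$ covers $z$ exactly when $\Phi_s-b_s(z)>8\,b_s(z)$. Failure thus means that $b_s(z)\ge\Phi_s/9$.

Group the times $s$ by $\lfloor\log_2\Phi_s\rfloor$, which gives at most $\Lambda+1$ groups. If $z$ fails at time $s$, and $s_0$ is the first time of the same group, then
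$$
b_{s_0}(z)\ge b_s(z)\ge\Phi_s/9\ge\Phi_{s_0}/18 .
$$
By (1) at time $s_0$, each group accounts for at most $18\Lambda$ entries. ∎

**Lemma A.4.** *Run Algorithm 1, and let $z=(x,y)$. Suppose that no guard active after task $t$ contradicts $z$. Suppose also that, after each task $s$ with $t\le s\le T$, some active guard covers $z$. Then $h_s(x)=y$ for all these $s$.*

*Proof.* After task $t$ we have $Y=\{y\}$, so $h_t(x)=y$. After each later task we have $y\in Y$, so the prediction is either set to $y$ or left unchanged. ∎

## Appendix B: Proof of Theorem 3.1

Draw a test example $z\sim\mathcal D_t$ independently of the data. For $s\ge t$, let $\hat S_{1:s}=S_{1:s}+z$. The $n+1$ entries of $S_t+z$ are i.i.d. and independent of the other datasets. Guards do not depend on the order of their lists, so the leave-one-out principle applies to these entries. All anchor lists below have at most $nt+1$ entries.

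Apply Lemma A.3 with $A=\hat S_{1:t}$ and the contexts $\hat S_{1:s}$, $s\ge t$. Deleting $z$ from these lists gives the learner's guards $G(S_{1:t},\emptyset,S_{1:s})$. Hence, except with probability $18\Lambda(\Lambda+1)/(n+1)$, these guards cover $z$ for every $s\ge t$. In that case $G(S_{1:t},\emptyset,S_{1:t})$ does not contradict $z$.

Next apply Lemma A.2(b) with $A_r=S_{1:r}$ for $r<t$, with $P=\emptyset$ and with $C=\hat S_{1:t}$. Except with probability $7\Lambda(\Lambda+1)/(n+1)$, none of the other guards active after task $t$ contradicts $z$.

Outside these two exceptional events, Lemma A.4 shows that $z$ is classified correctly at all times $s\ge t$. ∎

## Appendix C: Proofs of Theorem 3.2 and Corollary 3.3

If $m=0$, the bound exceeds $1$, so assume $m\ge1$. Put $\Lambda=d\log_2(nT+1)$ and $\kappa=4\Lambda/(m+1)$. All anchor lists below have at most $mT+1\le nT$ entries.

The maximal blocks in $\{1,\dots,s\}$ partition it, and there are at most $\lfloor\log_2T\rfloor+1\le J$ of them. Each task also lies in at most $J$ blocks. Fix $t$, and draw an independent test example $z\sim\mathcal D_t$.

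### C.1 Contradictions after task $t$

Consider a stage-$j$ guard active after task $t$. Its anchors and picks depend only on the earlier stages, on $A^j$ and its clocks, and on $U_j$. They do not involve the stage-$j$ context pieces. The $m+1$ entries of $C_t^j+z$ are therefore i.i.d. and independent of all other ingredients of this guard.

By Lemma A.2(a) and the leave-one-out principle, the guard contradicts $z$ with probability at most $2\Lambda/(m+1)$. At most $J^2$ guards are active, so
$$
\Pr(\text{some guard active after task $t$ contradicts }z)\le J^2\kappa/2. \tag{2}
$$

### C.2 Coverage by one block

Fix a block $I\ni t$ with last task $e$. We prove that
$$
\Pr\big(z\in Q_s^J\text{ for some }s\in\{e,\dots,T\}\big)\le2J\kappa. \tag{3}
$$

For the analysis only, give $z$ an independent clock of rate $q_j$ on $(e-1,T]$ for each stage $j$. Let $\tau_j$ be its first ring $\tau$ with $z\in Q^{j-1}_{\lceil\tau\rceil}$, and let $\tau_j=\infty$ if there is none. Thus $\tau_j$ is the time at which $z$ would be picked if it were an anchor of stage $j$. Define
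$$
E_j=\{\tau_1=\dots=\tau_j=\infty\},\qquad R_j=\mathbb E\big[\mathbf 1_{E_j}\cdot\#\{s:z\in Q_s^j\}\big],
$$
where $E_0$ is the sure event. Clearly $R_0\le T$.

**Step 1: few picks are uncovered.** We claim that
$$
\Pr\big(\tau_j<\infty\text{ and }G^j(\tau_j)\text{ does not cover }z\big)\le\kappa. \tag{4}
$$

Condition on the learner's data and randomness for the stages before $j$, and on the stage-$j$ context pieces. This fixes the sets $Q_s^{j-1}$. Let $\hat A=A^j+z$, where $z$ carries its stage-$j$ clock. The pick time of each entry of $\hat A$ now depends only on that entry and its clock. Almost surely, the finite pick times are distinct and smaller than $T$.

Let $\hat P(\tau)$ list the entries of $\hat A$ picked strictly before $\tau$, and put
$$
\Psi(\tau)=\Phi\big(\hat A,\hat P(\tau),C^j_{1:\lceil\tau\rceil}\big).
$$
By (F1) and (F2), $\Psi$ is nonincreasing and takes values in $[1,2^\Lambda]$.

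Consider an entry $z'$ picked at time $\tau$, and abbreviate $\hat P=\hat P(\tau)$ and $C=C^j_{1:\lceil\tau\rceil}$. Mark $z'$ if $G(\hat A-z',\hat P,C)$ does not cover it. By (F3),
$$
\Psi(\tau)=\Phi(\hat A-z',\hat P+z',C)+\Phi(\hat A-z',\hat P+\bar z',C),
$$
and all later values of $\Psi$ are at most the first term. For a marked entry, that term is at most $\frac45\Psi(\tau)$. Hence at most $\Lambda/\log_2(5/4)\le4\Lambda$ entries are marked.

The $m+1$ entries of $A_t^j+z$, together with their clocks, are i.i.d. under the conditioning and independent of the other entries of $\hat A$. So $z$ is marked with probability at most $\kappa$. When $\tau_j<\infty$, we have $\hat P(\tau_j)=P^j(\tau_j)$. Thus $z$ is marked exactly on the event in (4).

**Step 2: few tasks remain uncovered.** For $\tau\in(e-1,T]$, let
$$
\gamma(\tau)=\mathbf 1\big[z\in Q^{j-1}_{\lceil\tau\rceil}\text{ and }G^j(\tau)\text{ does not cover }z\big].
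$$
Conditionally on everything except the stage-$j$ clock of $z$, the function $\gamma$ is fixed, and $\tau_j$ has hazard rate $q_j\mathbf 1[z\in Q^{j-1}_{\lceil\tau\rceil}]$. The probability in (4) therefore equals
$$
q_j\,\mathbb E\int_{e-1}^T\mathbf 1[\tau_j>\tau]\,\gamma(\tau)\,d\tau\ \ge\ q_j\,\mathbb E\Big[\mathbf 1_{E_j}\int_{e-1}^T\gamma(\tau)\,d\tau\Big].
$$
The offset $U_j$ is independent of the pair $(\mathbf 1_{E_j},\gamma)$, and $\#\{s:z\in Q_s^j\}=\sum_{s=e}^T\gamma(s-1+U_j)$. The last expectation is thus $R_j$, and we obtain
$$
q_jR_j\le\kappa\qquad(1\le j\le J). \tag{5}
$$

**Step 3: summing over the stages.** The probability that a clock rings in a given set of times is at most its rate times the length of that set. Hence
$$
\Pr(E_{j-1}\setminus E_j)\le q_jR_{j-1}.
$$
For $j=1$, this is at most $2T/2^J\le2/n\le\kappa$. For $j\ge2$, it is at most $2\kappa$, by (5) and $q_j=2q_{j-1}$. Since $q_J=1$, (5) also gives
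$$
\Pr\big(E_J\text{ holds and }z\in Q_s^J\text{ for some }s\big)\le R_J\le\kappa.
$$
These bounds add up to $2J\kappa$, which proves (3).

### C.3 Conclusion of the proofs

*Proof of Theorem 3.2.* Apply (3) to each block containing $t$. Except with probability $2J^2\kappa$, after every task $s\in\{t,\dots,T\}$, the maximal block of $\{1,\dots,s\}$ that contains $t$ has a guard covering $z$. Together with (2) and Lemma A.4, this gives
$$
\mathbb E\,\mathcal L_{t:T}\le\frac52J^2\kappa=\frac{10J^2\Lambda}{m+1}\le\frac{20J^3\Lambda}{n}.\qquad∎
$$

*Proof of Corollary 3.3.* By Theorem 3.2, $O((d/\varepsilon)\log^4(dT/\varepsilon))$ examples per task give expected lifetime risk at most $\varepsilon/32$. Let $k$ be the smallest odd integer with $k\ge32\ln(T/\delta)$. Run $k$ independent copies on disjoint samples, and predict by majority.

Fix $t$, and call a copy *good* if its lifetime risk on task $t$ is at most $\varepsilon/4$. By Markov's inequality, each copy is good with probability at least $7/8$. By Hoeffding's inequality, except with probability $e^{-k/32}\le\delta/T$, at most $k/4$ copies are not good.

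In that case, a test example on which the majority ever errs is misclassified at some time by at least $k/4$ good copies. By Markov's inequality, such examples have mass at most $(k\varepsilon/4)/(k/4)=\varepsilon$. A union bound over $t$ finishes the proof. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 Proof of Proposition 4.1

Let $u_i=4^{-i}$ and $p_i=(u_i,u_i^2)$. The target labels a point $1$ when its second coordinate is positive. Task 1 gives mass $\mu=1/(2\max\{n,T-1\})$ to each of $p_2,\dots,p_T$, and splits the remaining mass equally between $p_1$ and $p_{T+1}$. Task $s\ge2$ is the point mass at $(u_s,0)$.

Fix $s\in\{2,\dots,T\}$. The point $p_s$ is absent from $S_1$ with probability at least $1/2$. Given this, both $p_1$ and $p_{T+1}$ are present with probability at least $1-2(3/4)^n\ge1/2$. On this event, let $a<s<b$ be the closest indices present. The line through $p_a$ and $p_b$ is the graph of
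$$
\lambda(u)=\sigma u-u_au_b,\qquad\sigma=u_a+u_b\le1/2 .
$$
It satisfies
$$
\lambda(u_s)=u_s^2+(u_a-u_s)(u_s-u_b)>2u_s^2 .
$$

All positive training points lie on or above this line. All negative points of $S_{1:s}$ lie on or below the parallel line through $(u_s,0)$. The projection of $(u_s,0)$ onto the first line has abscissa
$$
\frac{u_s+\sigma u_au_b}{1+\sigma^2}\in\big[\tfrac45u_s,\ u_s\big],
$$
so it lies on the segment from $p_b$ to $p_a$. The width of the strip between the two lines thus equals the distance between the convex hulls of the two classes, and the SVM returns the middle line of the strip.

At abscissa $u_s$, that line has height $\lambda(u_s)/2>u_s^2$, so $h_s$ misclassifies $p_s$. Summing over $s$ gives $\mathbb E\,\mathcal L_{1:T}\ge(T-1)\mu/4$. ∎

### D.2 Proof of Theorem 4.2

**A tree of concepts.** Take the complete $(k+1)$-ary tree of depth $k$. Each leaf defines a labeling of the non-root nodes: a node has label $1$ exactly when its parent is on the path to the leaf and the node itself is not. We first realize these labelings by homogeneous halfspaces in $\mathbb R^4$.

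Choose distinct points $a_0,\dots,a_k$ on the unit circle, and a radius $\rho$ with $\max_{i\ne j}\|a_i+a_j\|<\rho<2$. Consider the open disks of radius $\rho$ centered at these points. A small ball around $-a_i$ lies outside the $i$-th disk and inside all the others. Take these small balls pairwise disjoint.

Give the root any ball. Inside the ball of each internal node, place a scaled copy of this configuration, and assign to each child one disk and the corresponding small ball. A point $p$ in the ball of a leaf then lies in the disk of a node exactly when the leaf labels that node $1$.

Represent a disk with center $a$ and radius $r$ by $x=(a,\,r^2-\|a\|^2,\,1)$, and represent $p$ by $w=(2p,\,1,\,-\|p\|^2)$. Then $\langle w,x\rangle=r^2-\|p-a\|^2$, as required. Place $g$ such trees in orthogonal coordinate blocks of $\mathbb R^d$. The origin always has label $0$.

**Random tasks.** Each internal node chooses a *preferred* child, uniformly and independently. In each tree, following the preferences from the root gives a path $v_0,\dots,v_k$, whose leaf defines the target on that tree. Every preferred child has label $0$.

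- Task 1 gives mass $1/(2n)$ to every preferred child in every tree.
- For $1\le i\le k$, task $i+1$ gives mass $1/(2n)$ to each of the $k$ siblings of $v_i$ in every tree. These points have label $1$.
- All remaining mass, including that of any later task, is placed at the origin.

The assumption $g(k+1)^k\le2n$ ensures that these are probability distributions.

**One level.** Fix a tree and a level $i\in\{1,\dots,k\}$. Let $\alpha$ indicate that $h_{i+1}$ errs on $v_i$, and let $\beta$ count the siblings of $v_i$ on which it errs.

Condition on the learner's randomness, on $S_{1:i+1}$, on $v_{i-1}$, and on all preferences except that of $v_{i-1}$. Let $F$ be the set of children of $v_{i-1}$ absent from $S_{i+1}$. Let $N$ be the event that no child of $v_{i-1}$ occurs in $S_1$. On $N$, the data have the same likelihood for every choice of $v_i$ in $F$, and likelihood zero for the other choices. Hence $v_i$ is uniform on $F$.

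Let $\varphi$ be the fraction of $F$ that $h_{i+1}$ labels $0$. On $N$, the conditional expectation of $\alpha+\beta/k$ is at least
$$
(1-\varphi)+\varphi\,\frac{|F|-1}{k}\ \ge\ \frac{|F|-1}{k}.
$$
Given all preferences, $N$ has probability $(1-\frac1{2n})^n\ge\frac12$. Independently of $N$, each sibling of $v_i$ belongs to $F$ with probability at least $\frac12$. Therefore $\mathbb E[\alpha+\beta/k]\ge1/4$.

**Summing over the levels.** Across all trees and levels, the nodes $v_i$ are distinct atoms of task 1. The sum of all the $\alpha$'s is thus at most $2n\,\mathcal L_{1:T}$. For each level $i$, the sum of the $\beta$'s over the trees is at most $2n\,\mathcal L_{i+1:T}$. Consequently,
$$
\mathbb E\,\mathcal L_{1:T}+\frac1k\sum_{i=1}^k\mathbb E\,\mathcal L_{i+1:T}\ \ge\ \frac{gk}{8n},
$$
where the expectations include the random preferences. Some fixed choice of preferences satisfies the same inequality. For that choice, some task has expected lifetime risk at least $gk/(16n)$. ∎
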